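\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Lc}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Community Detection with Three and Four Groups:\\
Absence of a Hard Phase at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical physics predicts that, at large degree, community detection with
at most four symmetric groups has no hard phase: message passing should be
Bayes-optimal at every signal-to-noise ratio. For three and four groups this
was known up to the Kesten--Stigum threshold, where nothing can be recovered,
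and at sufficiently large signal-to-noise ratio. We prove it in the whole
remaining range. For the dense model with Gaussian noise we show that state
evolution has at most one non-trivial symmetric fixed point, and that it
reaches the minimum mean-squared error at every noise level. For the sparse
stochastic block model with average degree above an absolute constant,
assortative or disassortative, we show that belief propagation has at most one
non-trivial symmetric distributional fixed point. We deduce a polynomial-time
algorithm which, given the parameters and no side information, comes
arbitrarily close to the optimal fraction of correctly labelled nodes. The
proof rests on a delay equation for the state evolution function and on a
comparison between sparse and dense models that is uniform up to the
threshold. It uses no numerical computation.
\end{abstract}

\tableofcontents

\section{Introduction}

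\subsection{Problem setting}

Each of $N$ nodes has a label $\sigma_i$, drawn independently and uniformly
from $\{1,\dots,r\}$. Let $e_1,\dots,e_r$ be the standard basis of $\R^r$ and
$u=(1/r,\dots,1/r)$. We consider two ways of observing the labels.

\begin{itemize}
\item {\bf Dense model.} With $x_i=e_{\sigma_i}$ and independent standard
Gaussians $\xi_{ij}$, one observes
\[
Y_{ij}=x_i^\top x_j/\sqrt N+\sqrt\Delta\,\xi_{ij},\qquad i<j .
\]
The optimal error is
${\rm MMSE}_N=\E\,(x_1^\top x_2-\E[x_1^\top x_2\mid Y])^2$.

\item {\bf Sparse model.} Fix $d>0$ and $\lambda\in[-1/(r-1),1]$, and put
$P_\lambda(k,l)=\lambda\delta_{kl}+(1-\lambda)/r$. One observes a graph $G$ in
which, given the labels, the pairs $ij$ are edges independently with
probabilities $rd\,P_\lambda(\sigma_i,\sigma_j)/N$. The accuracy of an
estimator $\hat\sigma$ is
\[
{\rm acc}(\hat\sigma)=\max_{\pi\in S_r}\frac1N\sum_i
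\mathbf 1\{\pi(\hat\sigma_i)=\sigma_i\}.
\]
The signal-to-noise ratio is $\theta=d\lambda^2$, and $\theta=1$ is the
Kesten--Stigum threshold.
\end{itemize}

Lesieur, Krzakala and Zdeborov\'a \cite{LKZ} call a region of parameters a
\emph{hard phase} if message passing, started with almost no information, does
not reach the optimal error there. For the dense model they found such a phase
for $r\ge5$ by expanding around the uniform fixed point. They stress that a
local expansion cannot exclude a hard phase, and they give examples where a
continuous threshold is followed by a discontinuous transition at smaller
noise. For $r\le4$ they excluded this numerically. The corresponding
prediction for sparse graphs goes back to \cite{DKMZ}. Our purpose is to prove
it for the dense model and for sparse graphs of large constant degree.

\subsection{Preliminaries on the fixed point equations}

\paragraph{State evolution.} Let $p$ be the posterior law of one uniform label
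$\sigma$ given $\sqrt s\,e_\sigma+z$, with $z\sim\mathcal N(0,I_r)$. Define
\begin{equation}\label{m}
a(p)=\frac{r|p|^2-1}{r-1},\qquad m(s)=\E\,a(p).
\end{equation}
The function $m$ increases from $0$ to $1$, and $m'(0)=1/r$. The overlap of
the approximate message passing algorithm Low-RAMP follows the state evolution
\cite{LKZ,JM}
\begin{equation}\label{SE}
b^{t+1}=m\big(b^t/(r\Delta)\big).
\end{equation}
In the notation of \cite{LKZ}, $\mathcal M_r(x)=m(x/r)$. We write
$b_*(\Delta)$ for the largest fixed point of \eqref{SE}.

\paragraph{Belief propagation.} We identify a probability vector $p$ with
$X=rp-\mathbf 1$, which ranges over
$\D=\{X:\sum_kX_k=0,\ X_k\ge-1\}$. In these coordinates $a=|X|^2/(r(r-1))$. A
probability law on $\D$ is \emph{symmetric} if it is invariant under
permutations of the coordinates.

For a symmetric law $\mu$, define $\T\mu$ as follows. Draw a uniform label
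$\sigma$, and then a Poisson process $(X^i)$ of intensity
$d(1+\lambda X_\sigma)\mu({\rm d}X)$. The law $\T\mu$ is that of the posterior
of $\sigma$ given these points,
\[
p_k\ \propto\ \prod_i(1+\lambda X^i_k).
\]
This is one step of belief propagation on a Poisson$(d)$ Galton--Watson tree
whose labels are transmitted through $P_\lambda$. The point mass $\delta_u$ is
the \emph{trivial} fixed point. Let $\mu_{\rm all}$ be the uniform law on
$e_1,\dots,e_r$. The iterates $\T^t\mu_{\rm all}$ converge to a fixed point
$\mu^+$, see Section~\ref{sec:prelim}.

\subsection{Main results and related work}

The basic result is an inequality for the function $m$.

\begin{theorem}\label{th:scalar}
Let $r\in\{2,3,4\}$. For every $S<\infty$ there is $c_S>0$ such that
\[
m(s)-s\,m'(s)\ge c_S\,s^3\qquad\text{for }0<s\le S .
\]
In particular $m(s)/s$ is strictly decreasing on $(0,\infty)$.
\end{theorem}

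It determines the phase diagram of the dense model.

\begin{theorem}\label{th:dense}
Let $r\in\{2,3,4\}$ and $\Delta>0$. From every $b^0>0$, the iteration
\eqref{SE} converges to $b_*(\Delta)$. The function $b_*$ is continuous, it is
positive exactly for $\Delta<1/r^2$, and
\[
\lim_{N\to\infty}{\rm MMSE}_N=\frac{r-1}{r^2}\big(1-b_*(\Delta)^2\big).
\]
\end{theorem}

The right-hand side is the error that state evolution assigns to Low-RAMP when
the algorithm starts from an arbitrarily small positive overlap.

For the sparse model the fixed point equation is infinite-dimensional. In the
next two theorems the constant $d_0$ does not depend on $\lambda$, so no
window around the threshold is left out.

\begin{theorem}\label{th:tree}
There is an absolute constant $d_0$ such that the following holds for
$r\in\{2,3,4\}$, $d>d_0$ and all $\lambda\in[-1/(r-1),1]$. If $d\lambda^2\le1$,
the only symmetric fixed point of $\T$ is the trivial one. If $d\lambda^2>1$,
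there is exactly one other symmetric fixed point, namely $\mu^+$.
\end{theorem}

\begin{theorem}\label{th:sbm}
Let $r\in\{2,3,4\}$, $d>d_0$ and $\lambda\in[-1/(r-1),1]$. Put
${\rm Acc}(d,\lambda)=\E_{\mu^+}\max_kp_k$.
\begin{enumerate}
\item[(a)] Every sequence of estimators satisfies
$\limsup_N\E\,{\rm acc}(\hat\sigma)\le{\rm Acc}(d,\lambda)$.
\item[(b)] For every $\delta>0$ there is a randomized polynomial-time
algorithm, using only $G$ and the parameters $(r,d,\lambda)$, with
$\liminf_N\E\,{\rm acc}(\hat\sigma)\ge{\rm Acc}(d,\lambda)-\delta$.
\end{enumerate}
\end{theorem}

These results relate to earlier work as follows.

\begin{itemize}
\item For {\bf two groups} they are known. The dense case is due to Deshpande,
Abbe and Montanari \cite{DAM}. The sparse case was proved by Mossel, Neeman
and Sly \cite{MNS} for large $\theta$, and by Yu and Polyanskiy \cite{YP} for
all parameters.

\item For three and four groups the {\bf detection threshold} is known at
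large degree. Sly \cite{Sly} showed that the Kesten--Stigum bound is sharp for
$r=3$ on regular trees of large degree, and that it is not sharp for $r\ge5$.
Mossel, Sly and Sohn \cite{MSS} proved sharpness for $r=3,4$ on
Galton--Watson trees and in the block model. The case $\theta\le1$ of
Theorems~\ref{th:tree} and~\ref{th:sbm} is theirs, although we obtain it again.
The scalar inequality behind these works is $m(s)<s/r$. It does not restrict
the number of fixed points above the threshold.

\item {\bf Optimal recovery} with more than two groups was obtained by Chin
and Sly \cite{CS} at large signal-to-noise ratio. Gu and Polyanskiy \cite{GP}
proved uniqueness of the fixed point for
$\theta\ge1+C\max\{\lambda,1/r\}\log r$, with $C$ an absolute constant. For
$r=3,4$ this leaves an interval above the threshold whose length does not
vanish as $d$ grows. Theorems~\ref{th:tree} and~\ref{th:sbm} close it for
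$d>d_0$.

\item The {\bf mutual information} of the dense model was expressed by Lelarge
and Miolane \cite{LM} as a supremum over $r\times r$ matrices. We use their
formula and identify a maximizer.
\end{itemize}

The two new ingredients are the proof of Theorem~\ref{th:scalar} and
Proposition~\ref{prop:compare}. Gaussian approximation of belief propagation
at large degree is the method of \cite{Sly,MSS}. Proposition~\ref{prop:compare}
applies it to the \emph{difference} of two fixed points, with an error
proportional to that difference. The error also vanishes to second order at the
threshold, as the marginal case $r=4$ requires.

\section{State evolution}

\subsection{A one-dimensional representation}

Fix $s>0$. Let $L=\exp(\sqrt s\,z-s/2)$ with $z$ a standard Gaussian, and let
$\varphi(t)=\E e^{-tL}$. This function and its derivatives decay faster than
any power of $t$, locally uniformly in $s$. That justifies the
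differentiations and integrations by parts below.

Relative to pure noise, the observation in \eqref{m} has density
$\frac1r\sum_kL_k$, where the $L_k$ are independent copies of $L$, and
$p_k=L_k/\sum_lL_l$. As in the random energy model \cite{Derrida}, we write
$1/y=\int_0^\infty e^{-ty}{\rm d}t$. This gives
\begin{equation}\label{laplace}
1-m(s)=\frac1{r-1}\,\E\,\frac{\sum_{k\ne l}L_kL_l}{\sum_kL_k}
=r\int_0^\infty\varphi'(t)^2\varphi(t)^{r-2}\,{\rm d}t .
\end{equation}
The shift $z\to z+\sqrt s$ and It\^o's formula give, respectively,
\begin{equation}\label{phi}
\varphi'(t)=-\varphi(e^st),\qquad \partial_s\varphi=\tfrac12t^2\varphi''.
\end{equation}
Put $t=e^\tau$ and define
\[
\Lambda(\tau)=-\log\varphi(e^\tau),\qquad A=\Lambda',\qquad
W(\tau)=\int_\tau^{\tau+s}A,\qquad J=W' .
\]
A subscript $1$ will denote evaluation at $\tau+s$, so that $J=A_1-A$. The
first identity in \eqref{phi} becomes the delay equation
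\begin{equation}\label{delay}
A=e^{\tau-W},\qquad\text{and hence}\qquad A'=A(1-J).
\end{equation}
We write $\av{\cdot}$ for the average under the probability measure
$rAe^{-r\Lambda}{\rm d}\tau$ on $\R$.

\begin{lemma}\label{lem:rep}
We have
\begin{equation}\label{rep}
m(s)=\av{1-e^{-W}},\qquad m'(s)=\av{e^{-W}A_1\,(1-J_1/2)} .
\end{equation}
If $F$ is a $C^1$ function on $[0,\infty)$ with $F$ and $F'$ bounded and
$F(0)=0$, then
\begin{equation}\label{ibp}
\av{F(W)}=\frac1r\av{F'(W)\,J/A}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{phi} and \eqref{delay},
\[
(\varphi'/\varphi)^2=Ae^{-W}/t,\qquad
\varphi''/\varphi=A_1e^{-W}/t=AA_1/t^2 .
\]
Substituting the first formula in \eqref{laplace} gives $1-m=\av{e^{-W}}$.
Next, differentiate \eqref{laplace} in $s$ and integrate by parts in $t$:
\[
m'=\frac r2\int_0^\infty t^2\varphi''
\big(2\varphi''\varphi^{r-2}+(r-2)\varphi'^2\varphi^{r-3}\big){\rm d}t
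=\tfrac12\av{e^{-W}A_1(rA+2J)} .
\]
The function $AA_1e^{-W-r\Lambda}$ vanishes at $\pm\infty$, and its
logarithmic derivative is $2-J_1-2J-rA$. We may therefore replace $rA+2J$ by
$2-J_1$ in the last average. This proves \eqref{rep}.

Finally, $W\to0$ as $\tau\to-\infty$. Integration by parts thus gives
$\av{F(W)}=\int F'(W)Je^{-r\Lambda}{\rm d}\tau$, which is \eqref{ibp}.
\end{proof}

\subsection{Convexity}

\begin{lemma}\label{lem:convex}
The function $A$ is convex and increasing. With $V=sA_1$,
\begin{equation}\label{two}
J_1\ge\frac V{1+V},\qquad \frac JA\ge\frac{V^2}{W^2}-1 .
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant factor, $\varphi(e^\tau)=\int e^{-U(y)}{\rm d}y$, where
$U(y)=(y-\tau+s/2)^2/(2s)+e^y$. Let $\bar y$, $v$ and $\kappa_3$ be the mean,
variance and third cumulant of the density proportional to $e^{-U}$. Then
$A''=-\kappa_3/s^3$.

The sign of $\kappa_3$ is an inequality of GHS type \cite{EMN}, which we check
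directly. The polynomial
\[
q(y)=(y-\bar y)^2-(\kappa_3/v)(y-\bar y)-v
\]
is orthogonal to affine functions and has two real roots. Let $\ell$ be the
affine function that agrees with $U'$ at these roots. Since $U'$ is convex,
$q\,(U'-\ell)\ge0$. Hence $0\le\E[qU']=\E q'=-\kappa_3/v$, and $A$ is convex.
It is positive and tends to $0$ at $-\infty$, so it is increasing.

Convexity and \eqref{delay} give
\[
J_1=A(\tau+2s)-A(\tau+s)\ge sA'(\tau+s)=V(1-J_1),
\]
which is the first inequality. Convexity also shows that $J$ is nondecreasing,
so $\log A$ is concave by \eqref{delay}. By Jensen's inequality,
$W\ge s\sqrt{AA_1}$. Thus $V^2/W^2\le A_1/A=1+J/A$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:scalar}}

For $w\ge0$ define
\[
\Theta(w)=\frac{w(2+w)}{2(1+w)},\qquad
H(w)=1+\frac{w(2+3w)}{2(1+2w)},
\]
and
\[
K=\frac{H-H'}4=\frac{w(4+9w+6w^2)}{8(1+2w)^2},\qquad
D=H-1-\Theta=\frac{w^3}{2(1+w)(1+2w)} .
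\]

\begin{lemma}\label{lem:cert}
For all $v,w>0$,
\[
\Theta(v)\le H(w)-1+K(w)\Big(\frac{v^2}{w^2}-1\Big)-\frac7{16}D(w).
\]
\end{lemma}

\begin{proof}
Write $v=w(1+y)$. The function $\Theta(w)=\frac12\big(1+w-\frac1{1+w}\big)$ is
concave. With all functions on the right evaluated at $w$, it follows that
\[
\Theta(v)-K\,(2y+y^2)\le\Theta+(w\Theta'-2K)y-Ky^2
\le\Theta+\frac{(w\Theta'-2K)^2}{4K}.
\]
Direct computation gives
\[
w\Theta'-2K=\frac{w^2(3+6w+3w^2+2w^3)}{4(1+w)^2(1+2w)^2},
\]
and therefore
\[
\frac{(w\Theta'-2K)^2}{4KD}
=\frac{(3+6w+3w^2+2w^3)^2}{4(4+9w+6w^2)(1+2w)(1+w)^3}
\le\frac{9(1+w)^6}{16(1+w)^6}=\frac9{16}.
\]
It remains to note that $\Theta+\frac9{16}D=H-1-\frac7{16}D$.
\end{proof}

By \eqref{rep} and the first inequality in \eqref{two},
\[
s\,m'(s)\le\av{e^{-W}\Theta(V)} .
\]
Apply \eqref{ibp} to $F(w)=1-e^{-w}H(w)$, whose derivative is
$4e^{-w}K(w)\ge0$. The second inequality in \eqref{two}, the positivity of
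$J$, and the assumption $r\le4$ give
\[
\av{e^{-W}K(W)\Big(\frac{V^2}{W^2}-1\Big)}
\le\frac14\av{F'(W)\,J/A}\le\av{1-e^{-W}H(W)} .
\]
This is the only place where $r\le4$ is used. We now multiply the inequality
of Lemma~\ref{lem:cert} by $e^{-W}$ and average. The terms containing $H$
cancel, leaving
\begin{equation}\label{final}
s\,m'(s)\le m(s)-\frac7{16}\av{e^{-W}D(W)} .
\end{equation}

To bound the last term, let $s\le S$ and $\tau\in[-1,0]$. Jensen's inequality
gives $\Lambda(\tau')\le e^{\tau'}$ for all $\tau'$, so $\Lambda\le1$ and
$W\le e^S$ on this interval. By \eqref{delay}, $A$ is bounded below there by a
positive constant depending only on $S$. The same is then true of the density
$rAe^{-r\Lambda}$ and of $W/s\ge A$. The interval thus contributes at least
$c_Ss^3$ to the last term of \eqref{final}.\qed

\subsection{Phase diagram of the dense model}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
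The map in \eqref{SE} is increasing, and $m(s)/s$ decreases strictly and
continuously from $1/r$ to $0$. This proves the assertions about $b^t$ and
$b_*$.

Put $\gamma=1/\Delta$. For a positive semidefinite matrix $\Gamma$, let
\[
\psi(\Gamma)=\frac{{\rm Tr}\,\Gamma}{2r}-I(x_1;\Gamma^{1/2}x_1+z).
\]
The finite-rank formula of \cite{LM} reads
\[
\lim_N\frac1NI(\sigma;Y)=\frac\gamma{4r}-\sup_{Q\succeq0}\phi_\gamma(Q),
\qquad \phi_\gamma(Q)=\psi(\gamma Q)-\frac\gamma4\|Q\|_F^2 .
\]
The function $\psi$ is convex. Its gradient is $\frac12\E[pp^\top]$, with $p$
the posterior in this Gaussian channel, and is nondecreasing for the
semidefinite order \cite{RPD}. Let $\Psi(Q)=2\nabla\psi(\gamma Q)$. Convexity
gives
\[
\phi_\gamma(\Psi(Q))\ge\phi_\gamma(Q)+\tfrac\gamma4\|\Psi(Q)-Q\|_F^2 .
\]

Put $Q_b=bI/r+(1-b)\mathbf 1\mathbf 1^\top/r^2$. Since $\mathbf 1^\top x_1$ is
constant, $\Psi(\alpha I+\beta\mathbf 1\mathbf 1^\top)=Q_{m(\gamma\alpha)}$
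for $\alpha,\beta\ge0$. So the iterates of $\Psi$ converge to $Q_{b_*}$ from
every positive multiple of $I$. By monotonicity they do so from every positive
definite matrix. As $\phi_\gamma$ is continuous and does not decrease along
the iterates, $Q_{b_*}$ is a global maximizer.

This maximizer is continuous in $\gamma$. The supremum is therefore
differentiable in $\gamma$, with derivative
$(\partial_\gamma\phi_\gamma)(Q_{b_*})=\|Q_{b_*}\|_F^2/4$. By the I-MMSE
identity, $I(\sigma;Y)$ is concave in $\gamma$ with derivative
$(N-1){\rm MMSE}_N/4$. Derivatives of concave functions converge wherever the
limit is differentiable. Hence
\[
{\rm MMSE}_N\to\frac1r-\|Q_{b_*}\|_F^2=\frac{r-1}{r^2}(1-b_*^2).\qedhere
\]
\end{proof}

The restriction to $r\le4$ is sharp. The expansion
$m(s)=s/r+(r-4)s^2/(2r^2)+O(s^3)$ of \cite{Sly,LKZ} shows that for $r\ge5$ and
$\gamma=r^2$ the potential $\phi_\gamma(Q_b)$ increases for small $b>0$. For
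$\Delta$ slightly above $1/r^2$ the trivial fixed point is then locally stable
but is not a maximizer. Thus the dense model has a hard phase if and only if
$r\ge5$.

\section{Fixed points of belief propagation}

In this section all laws are symmetric, and $b(\mu)=\E_\mu a$. The positive
constants $c$ and $C$ may change from line to line. They never depend on $d$,
$\lambda$ or the laws considered.

\subsection{General properties}\label{sec:prelim}

For a function $F$ on the simplex, let $\hat F$ be its extension to
$[0,\infty)^r$ that is homogeneous of degree one. We write $\circ$ for the
coordinatewise product, and products of vectors are taken coordinatewise.
Changing the intensity of the Poisson process gives
\begin{equation}\label{T}
\E_{\T\mu}F=\E\,\hat F\Big(u\circ\prod_i(\mathbf 1+\lambda X^i)\Big),
\qquad (X^i)\text{ Poisson of intensity }d\,\mu .
\end{equation}
In particular $\T\mu$ is weakly continuous in $(d,\mu)$.

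Write $\nu\preceq\mu$ if $\E_\nu F\le\E_\mu F$ for all continuous convex $F$.
If $F$ is convex then so is $\hat F$, and its argument in \eqref{T} is affine
in each $X^i$. Hence $\T$ preserves this order. The iterates
$\T^t\mu_{\rm all}$ therefore decrease to a fixed point $\mu^+$, which
dominates every fixed point.

If $\nu\preceq\mu$, Strassen's theorem gives a coupling of $X\sim\nu$ and
$X'\sim\mu$ with $\E[X'\mid X]=X$. For this coupling
$\E|X'-X|^2=r(r-1)(b(\mu)-b(\nu))$. So $b(\mu)=b(\nu)$ forces $\mu=\nu$, and
Taylor's formula gives
\begin{equation}\label{taylor}
|\E_\mu F-\E_\nu F|\le C\,\big(b(\mu)-b(\nu)\big)\sup_\D|\nabla^2F| .
\end{equation}

The next lemma is the classical bound obtained from a linear estimator, see
\cite{EKPS}.

\begin{lemma}\label{lem:linear}
For every $\mu$ we have $b(\T\mu)\ge\theta b(\mu)/(1+\theta b(\mu))$.
Consequently, if $\theta>1$ and $\mu\ne\delta_u$, then
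$\liminf_tb(\T^t\mu)\ge1-1/\theta$.
\end{lemma}

\begin{proof}
Let $b=b(\mu)$, and let $\Sigma=\lambda\sum_iX^i$ in the experiment that
defines $\T\mu$. By symmetry, $\E_\mu X_kX_l=b(r\delta_{kl}-1)$ and
$\E_\mu X_k|X|^2=0$. The formulas for the mean and variance of a Poisson sum
give
\[
\E\,\Sigma_\sigma=(r-1)\theta b,\qquad
\E|\Sigma|^2=r(r-1)\,\theta b\,(1+\theta b).
\]
Also $\E\,\Sigma_\sigma=\E\,\Sigma^\top(p-u)$ and
$\E|p-u|^2=(r-1)b(\T\mu)/r$. The Cauchy--Schwarz inequality gives the first
claim, and iteration gives the second.
\end{proof}

\subsection{Large signal-to-noise ratio}

This regime is covered by \cite{GP}. For completeness we give a short proof.
Like \cite{ACGP,GP}, it uses the Bhattacharyya coefficient.

\begin{lemma}\label{lem:large}
There is $\theta_1=\theta_1(r)$ such that, for $\theta\ge\theta_1$, every
non-trivial fixed point equals $\mu^+$.
\end{lemma}

\begin{proof}
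Put $\ell=\mathbf 1+X$ and
\[
h(X)=\frac1{2r(r-1)}\sum_{k\ne l}\big(\sqrt{\ell_k}-\sqrt{\ell_l}\big)^2,
\qquad Z(\mu)=1-\E_\mu h=r\,\E_\mu\sqrt{p_1p_2}.
\]
Then $ca\le h\le Ca$, and \eqref{T} gives
$Z(\T\mu)=\exp(-d\,\E_\mu h(\lambda X))$.

In the interior of $\D$, and for $\sum_kv_k=0$, we claim that
\begin{equation}\label{hess}
c\sum_kv_k^2\ell_k^{-3/2}\le\nabla^2h[v,v]\le C\sum_kv_k^2\ell_k^{-3/2}.
\end{equation}
With $w_k=v_k/\ell_k$, the middle term is a positive constant times
$\sum_{k\ne l}\sqrt{\ell_k\ell_l}\,(w_k-w_l)^2$. The upper bound follows from
$\ell_k\le r$. For the lower bound choose $j$ with $\ell_j\ge1$. The Hessian
then controls $\sum_k\sqrt{\ell_k}\,(w_k-w_j)^2$. It also controls $w_j^2$,
because $rw_j=\sum_k\ell_k(w_j-w_k)$. This proves \eqref{hess}.

If $\lambda\ge0$ then $1+\lambda X_k\ge\ell_k/r$. If $\lambda<0$ then
$1+\lambda X_k\ge\sum_{l\ne k}\ell_l/r$, while
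$v_k^2\le r\sum_{l\ne k}v_l^2$. In both cases \eqref{hess} shows that
$C\lambda^2h(X)-h(\lambda X)$ is convex for a suitable $C$.

Let $\nu$ be a non-trivial fixed point. Since $\nu\preceq\mu^+$,
\[
0\le Z(\nu)-Z(\mu^+)\le Z(\nu)\,d\,(\E_{\mu^+}-\E_\nu)\,h(\lambda X)
\le C\theta Z(\nu)\big(Z(\nu)-Z(\mu^+)\big).
\]
For $\theta\ge2$, Lemma~\ref{lem:linear} gives $b(\nu)\ge1/2$, and so
$Z(\nu)\le e^{-c\theta}$. For large $\theta$ it follows that
$Z(\nu)=Z(\mu^+)$. As $h$ is strongly convex by \eqref{hess}, we get
$\nu=\mu^+$.
\end{proof}

\subsection{Comparison with state evolution}

Put $B(x)=m(rx)$. The following estimate holds for every $r\ge2$.

\begin{proposition}\label{prop:compare}
There are $\lambda_0>0$ and $C$, depending only on $r$ and $\theta_1$, with
the following property. Let $\theta\le\theta_1$ and $|\lambda|\le\lambda_0$.
Let $\nu\preceq\mu$ be fixed points of $\T$, and put $\alpha=b(\nu)$ and
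$\beta=b(\mu)$. Then
\[
\big|(\beta-\alpha)-\big(B(\theta\beta)-B(\theta\alpha)\big)\big|
\le C|\lambda|\,\beta^2(\beta-\alpha).
\]
\end{proposition}

\begin{proof}
Take $\lambda_0\le1/(2r)$, so that $\lambda X$ lies in
$\D_0=\{y\in\D:|y|_\infty\le1/2\}$. We write $[F]=\E_\mu F-\E_\nu F$. All test
functions are invariant under permutations. We call such a function
\emph{flat} if it is $C^4$ and vanishes at $X=0$ together with its first two
derivatives. If $F$ is flat on $\D_0$, then $RF(X)=d\,F(\lambda X)$ is flat on
$\D$, and
\begin{equation}\label{R}
\|RF\|_{C^4(\D)}\le C\,d|\lambda|^3\|F\|_{C^4(\D_0)}
\le C|\lambda|\,\|F\|_{C^4(\D_0)} .
\end{equation}

\emph{Step 1: the effect of one message.} For a law $\pi$ and $y\in\D_0$, let
\[
k_{F,\pi}(y)=\E_\pi\big[\hat F(p\circ(\mathbf 1+y))-F(p)\big].
\]
Here $\hat F(p\circ(\mathbf 1+y))$ is $1+p^\top y$ times the value of $F$ at
the probability vector $p\circ(\mathbf 1+y)/(1+p^\top y)$. Since
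$1+p^\top y\ge1/2$, it is as smooth in $(p,y)$ as $F$ is. At $p=u$ it equals
the value of $F$ at $X=y$. We expand in $p$ around $u=\E_\pi p$ and obtain,
for $n\le4$,
\begin{equation}\label{k}
\big\|k_{F,\pi}-(F-F|_{X=0})\big\|_{C^n(\D_0)}\le C\,b(\pi)\,\|F\|_{C^{n+2}} .
\end{equation}

The function $k_{F,\pi}$ is permutation invariant. On the hyperplane
$\sum_ky_k=0$, its gradient at $0$ therefore vanishes and its Hessian at $0$ is
a multiple of the identity. For smooth $F$ this gives
\begin{equation}\label{split}
k_{F,\pi}=(\E_\pi\Lc F)\,a+\tilde k_{F,\pi},\qquad
\Lc F=\frac r2\sum_kp_k^2\,\partial_k^2\hat F,
\end{equation}
with $\tilde k_{F,\pi}$ flat. To identify the coefficient, compare Laplacians
at $y=0$. That of $a$ on the hyperplane is $2/r$. By homogeneity the Hessian
of $y\mapsto\hat F(p\circ(\mathbf 1+y))$ at $0$ annihilates $\mathbf 1$, so
its trace on the hyperplane is $\sum_kp_k^2\partial_k^2\hat F$.

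\emph{Step 2: interpolation.} Let $\rho$ be a finite symmetric measure on $\D$
and let $x\ge0$. Define a law $\Pi(\rho,x)$ by \eqref{T}, with intensity
$\rho$ and with $u$ replaced by $u\circ(L_1,\dots,L_r)$. Here
$L_k=\exp(\sqrt{rx}\,z_k-rx/2)$ with independent standard Gaussians $z_k$.
Thus $\Pi(d\mu,0)=\T\mu$ and $\E_{\Pi(0,x)}a=B(x)$.

Suppose that $\rho_t$ and $x_t$ are affine in $t$, and let
$\pi_t=\Pi(\rho_t,x_t)$. The Poisson perturbation formula and It\^o's formula
give
\begin{equation}\label{interp}
\frac{\rm d}{{\rm d}t}\E_{\pi_t}F
=\int k_{F,\pi_t}(\lambda X)\,\dot\rho({\rm d}X)+\dot x\,\E_{\pi_t}\Lc F .
\end{equation}
In particular, $B'(x)=\E_{\Pi(0,x)}\Lc a$.

From now on let $\mu_t=(1-t)\nu+t\mu$ and $\pi_t=\T\mu_t$. We have
$\pi_t\preceq\mu$, so $b(\pi_t)\le\beta$. Because $\nu$ and $\mu$ are fixed
points, \eqref{interp} gives
\begin{equation}\label{diff}
[F]=\int_0^1\big[\,d\,k_{F,\pi_t}(\lambda\,\cdot)\,\big]\,{\rm d}t .
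\end{equation}

\emph{Step 3: flat functions.} Let $\Omega$ be the supremum of $|[F]|$ over
flat $F$ with $\|F\|_{C^4}\le1$. It is finite. For such an $F$, \eqref{k}
shows that $d\,k_{F,\pi_t}(\lambda\,\cdot)-RF$ has Hessian at most
$C\theta\beta$. By \eqref{diff}, \eqref{R} and \eqref{taylor},
\[
\Omega\le C|\lambda|\Omega+C\beta(\beta-\alpha).
\]
Choose $\lambda_0$ so that $C\lambda_0\le1/2$. Then every flat $F$ satisfies
\begin{equation}\label{flat}
|[F]|\le C\|F\|_{C^4}\,\beta(\beta-\alpha),\qquad
|\E_{\mu_t}F|\le C\|F\|_{C^4}\,\beta^2 .
\end{equation}
The second bound follows by applying the first to the pairs
$\delta_u\preceq\mu$ and $\delta_u\preceq\nu$.

\emph{Step 4: conclusion.} Take $F=a$ in \eqref{diff} and use \eqref{split}:
\begin{equation}\label{main}
\beta-\alpha=\int_0^1\Big(\theta(\beta-\alpha)\,\E_{\pi_t}\Lc a
+[R\tilde k_{a,\pi_t}]\Big){\rm d}t .
\end{equation}
Since $a$ is exactly quadratic, \eqref{k} gives
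$\|\tilde k_{a,\pi_t}\|_{C^4}\le C\beta$. By \eqref{R} and \eqref{flat}, the
last term in \eqref{main} is at most $C|\lambda|\beta^2(\beta-\alpha)$ in
absolute value.

For the other term, fix $t$ and put $x=\theta b(\mu_t)$. Follow the path
$\pi'_v=\Pi(vd\mu_t,(1-v)x)$ for $0\le v\le1$. In \eqref{interp} the quadratic
part of $k$ cancels the Gaussian term. By \eqref{R} and \eqref{flat},
\[
\big|\E_{\pi_t}\Lc a-B'(x)\big|
=\Big|\int_0^1\E_{\mu_t}R\tilde k_{\Lc a,\pi'_v}\,{\rm d}v\Big|
\le C|\lambda|\beta^2 .
\]
Finally,
$\int_0^1\theta(\beta-\alpha)B'(\theta b(\mu_t)){\rm d}t
=B(\theta\beta)-B(\theta\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tree}}

By Lemma~\ref{lem:linear}, $\mu^+$ is non-trivial when $\theta>1$. By
Lemma~\ref{lem:large} we may assume $\theta\le\theta_1$. Then
$|\lambda|\le\sqrt{\theta_1/d_0}$, which is as small as we wish.

Let $g(x)=B(x)/x$, so that $g(0)=1$. Theorem~\ref{th:scalar} gives
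\begin{equation}\label{g}
g(x)-g(x')\ge c\,(x'^2-x^2)\qquad\text{for }0\le x\le x'\le\theta_1 .
\end{equation}
Let $\nu$ be a non-trivial fixed point and $\alpha=b(\nu)>0$.
Proposition~\ref{prop:compare} for the pair $\delta_u\preceq\nu$ gives
\begin{equation}\label{first}
|\theta g(\theta\alpha)-1|\le C|\lambda|\alpha^2 .
\end{equation}
Since $g\le1$, this forces $\theta\ge1/2$ when $|\lambda|$ is small. If
$\theta\le1$, then \eqref{g} gives
$\theta g(\theta\alpha)\le1-c\alpha^2/4$, which contradicts \eqref{first} for
small $|\lambda|$. So non-trivial fixed points exist only for $\theta>1$.

Now suppose $\nu\ne\mu^+$, so that $\beta=b(\mu^+)>\alpha$. We have the
identity
\[
B(\theta\beta)-B(\theta\alpha)=(\beta-\alpha)\,\theta g(\theta\alpha)
-\theta\beta\big(g(\theta\alpha)-g(\theta\beta)\big).
\]
Combining it with \eqref{g}, \eqref{first} and
Proposition~\ref{prop:compare} for $\nu\preceq\mu^+$, we find
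\[
c\,\beta^2(\beta-\alpha)
\le\theta\beta\big(g(\theta\alpha)-g(\theta\beta)\big)
\le C|\lambda|\,\beta^2(\beta-\alpha).
\]
This is impossible when $d_0$ is large enough.\qed

\section{Optimal recovery in the sparse model}

We now prove Theorem~\ref{th:sbm}. Refining a weak estimator by local belief
propagation is the strategy of \cite{MNS,CS,GP}. We use the standard fact that
the labelled ball of fixed radius around a node converges in total variation to
the labelled Poisson Galton--Watson tree.

Suppose that every node of the tree also carries an independent noisy copy of
its label, drawn from $P_\eta$ with $0<\eta<1$. Let $\T_\eta$ be the
corresponding operator. It is monotone and continuous, also in $\eta$, and
$\T_\eta\mu\succeq\T\mu$.

\subsection{The upper bound}

Let $\hat\sigma$ be any estimator, and reveal such noisy labels for all nodes
of $G$. For each permutation $\pi$, the fraction of nodes at which
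$\pi(\hat\sigma_i)$ equals the noisy label is
\[
\frac{1-\eta}r+\frac\eta N\sum_i\mathbf 1\{\pi(\hat\sigma_i)=\sigma_i\}+o(1)
\]
in probability. The noisy labels thus identify an asymptotically best
permutation. So $\E\,{\rm acc}(\hat\sigma)$ is at most $o(1)$ plus the optimal
probability of guessing $\sigma_1$ from $G$ and the noisy labels.

Reveal in addition the true labels of all nodes at distance at least $t$ from
node $1$. The ball of radius $t$ is a tree with probability $1-o(1)$, and its
size is tight. Each group has $N/r+o(N)$ members. Hence the absent edges at
each node of the ball contribute a factor $e^{-d}(1+o(1))$ to the posterior,
whatever the labels in the ball are. The posterior of $\sigma_1$ is therefore
asymptotically the tree posterior, whose law is $\T_\eta^t\mu_{\rm all}$.
Letting $N\to\infty$, then $\eta\to0$, and then $t\to\infty$ proves (a).

\subsection{The algorithm}

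If $\theta\le1$, then ${\rm Acc}=1/r$ and there is nothing to prove. Let
$\theta>1$.

We first note that arbitrarily weak noisy labels suffice on the tree. The laws
$\T_\eta^t\delta_u$ increase to a non-trivial fixed point $\nu_\eta$ of
$\T_\eta$, and $\T\nu_\eta\preceq\nu_\eta$. So $\T^t\nu_\eta$ decreases to a
fixed point of $\T$. This fixed point is non-trivial by
Lemma~\ref{lem:linear}, and it equals $\mu^+$ by Theorem~\ref{th:tree}. Thus
$\nu_\eta\succeq\mu^+$. Since $\max_kp_k$ is convex,
\begin{equation}\label{eta}
\lim_{t\to\infty}\E_{\T_\eta^t\delta_u}\max_kp_k\ge{\rm Acc}(d,\lambda)
\qquad\text{for every }\eta>0 .
\end{equation}
The algorithm produces such noisy labels from the graph itself.

\emph{Splitting.} Choose $\varepsilon>0$ such that $d'=(1-\varepsilon)d$
satisfies $d'>d_0$ and $d'\lambda^2>1$. Put each edge of $G$ independently
into a graph $G''$ with probability $\varepsilon$, and into $G'$ otherwise.
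Then $G'$ follows the sparse model with parameters $(d',\lambda)$. Given
$(\sigma,G')$, the non-edges of $G'$ belong to $G''$ independently, with
probabilities $(1+O(1/N))\,\varepsilon rd\,P_\lambda(\sigma_i,\sigma_j)/N$.

Let $V_k=\{i:\sigma_i=k\}$. The following lemma is proved in
Appendix~\ref{app}.

\begin{lemma}\label{lem:sep}
Let $d'\lambda^2>1$ and $\delta>0$. There are constants $n_0$ and $\kappa>0$,
and a randomized polynomial-time algorithm that computes sets of nodes
$S_1,\dots,S_{n_0}$ from $G'$, with the following property. For large $N$,
with probability at least $1-\delta$, for every $k\ne l$ there is $j$ such that
\[
\big||S_j\cap V_k|-|S_j\cap V_l|\big|\ge\kappa N .
\]
\end{lemma}

\emph{Noisy labels.} Condition on $\sigma$, $G'$ and these sets, and assume
that the event of the lemma holds. Let $(C_j)$ be the $2^{n_0}$ cells of the
partition generated by the sets. For each node $i$, let $\mathbf n_i$ list its
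numbers of $G''$-neighbours in the cells.

With probability $1-o(1)$, all degrees in $G'$ are at most $\log N$. For any
bounded set of nodes, the vectors $\mathbf n_i$ are then within $o(1)$ in
total variation of independent vectors with laws $f_{\sigma_i}$. Here $f_k$ is
the product of Poisson laws with means
\[
M_{kj}=\frac{\varepsilon d}N\big((1-\lambda)|C_j|+r\lambda|C_j\cap V_k|\big).
\]
The entries of $M$ lie in $[0,rd]$, and any two rows are at $\ell^1$ distance
at least $\varepsilon rd|\lambda|\kappa$. These conditions define a fixed
compact set $\mathcal K$ of matrices.

For $M\in\mathcal K$ the laws $f_1,\dots,f_r$ are linearly independent,
because their generating functions are distinct exponentials. Their Gram
matrix $\Gamma_{kl}=\sum_{\mathbf n}f_k(\mathbf n)f_l(\mathbf n)$ is therefore
invertible, uniformly on $\mathcal K$. The functions
$\chi_l=\sum_k(\Gamma^{-1})_{lk}f_k$ are uniformly bounded, depend
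continuously on $M$, and satisfy $\E_{f_k}\chi_l=\delta_{kl}$. Fix $\eta>0$
small enough, depending only on $\mathcal K$, and give node $i$ the label $l$
with probability
\begin{equation}\label{garble}
\frac1r+\eta\Big(\chi_l(\mathbf n_i)-\frac1r\sum_k\chi_k(\mathbf n_i)\Big).
\end{equation}
On any bounded set of nodes, these labels are asymptotically independent with
laws $P_\eta(\sigma_i,\cdot)$. This limit depends neither on $G'$ nor on the
sets $S_j$.

\emph{Belief propagation.} At each node, run $t$ rounds of belief propagation
on $G'$ with these noisy labels, starting from uniform messages. Output a most
likely label, breaking ties uniformly at random. By local convergence and
\eqref{eta}, the expected accuracy is at least ${\rm Acc}(d',\lambda)-2\delta$
when $t$, and then $N$, is large.

\emph{Learning $M$.} Rule \eqref{garble} uses the unknown matrix $M$. By a
second moment bound, the empirical law of the $\mathbf n_i$ is within $o(1)$ of
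$\frac1r\sum_kf_k$ in total variation, in probability. By linear independence
of distinct product Poisson laws, this mixture determines $M$ up to the order
of its rows. Fit the mixture by minimum distance over a net of $\mathcal K$ of
mesh $1/\log N$. This takes polynomial time. By compactness it returns a matrix
within $o(1)$ of $M$, up to a permutation of the rows.

Use this matrix in \eqref{garble}. After undoing the permutation, the
resulting labels can be coupled with the previous ones so that they differ at
each node with probability $o(1)$. Balls of radius $t$ have tight size, so the
output changes at $o(N)$ nodes in expectation. Belief propagation commutes with
permutations of the labels, and ${\rm acc}$ is invariant under them. The
accuracy bound is thus unchanged.

\emph{Removing the splitting.} As $d'\uparrow d$, every weak limit point of
the laws $\mu^+$ at degree $d'$ is a fixed point at degree $d$. It is
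non-trivial by Lemma~\ref{lem:linear}, so it equals $\mu^+$ by
Theorem~\ref{th:tree}. Hence ${\rm Acc}(d',\lambda)\to{\rm Acc}(d,\lambda)$.
Taking $\varepsilon$ and $\delta$ small proves (b).\qed

\section{Discussion and perspective}

For symmetric community detection in the dense model, the local criterion of
\cite{LKZ} for a hard phase is necessary as well as sufficient. For $r\le4$
the absence of a hard phase persists on sparse graphs of large constant degree.

We have not made $d_0$ explicit, and our argument says nothing about small
degrees. Some restriction is expected: the cavity computations of \cite{RSZ}
predict a discontinuous transition for four disassortative groups at small
degree.

For $r\ge5$ one expects message passing to be optimal everywhere above the
Kesten--Stigum threshold. We do not prove this.
Lemmas~\ref{lem:rep} and~\ref{lem:convex} and Proposition~\ref{prop:compare}
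hold for every $r$. The missing scalar statement is that $s\,m'(s)<m(s)$
whenever $0<m(s)\le s/r$.

\appendix

\section{Separating every pair of groups}\label{app}

We prove Lemma~\ref{lem:sep} from two published results.

\begin{itemize}
\item \emph{Weak recovery} \cite{AS}. Above the Kesten--Stigum threshold there
is a polynomial-time algorithm that outputs a set $S$ with the following
property. With probability $1-o(1)$, the fractions $|S\cap V_k|/|V_k|$ and
$|S\cap V_l|/|V_l|$ differ by at least a positive constant for \emph{some}
pair $k\ne l$.

\item \emph{Reverse hypercontractivity} \cite{MOS}. Let $\omega$ have a
product law on a finite product space. Obtain $\omega'$ by resampling each
coordinate from its marginal, independently with probability
$\zeta'\in(0,1)$. Then
$\E f(\omega)g(\omega')\ge\|f\|_q\|g\|_q$ for all $f,g\ge0$, where
$q=1-\sqrt{1-\zeta'}$. If $f$ and $g$ take values in $[0,1]$, the right-hand
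side is at least $(\E f\,\E g)^{1/q}$.
\end{itemize}

Choose $\zeta>0$ with $(1-\zeta)^3d'\lambda^2>1$. One \emph{run} is defined as
follows. Pick a uniformly random set $T$ of $\lfloor(1-\zeta)N\rfloor$ nodes,
in random order. For each pair in $T$, independently with probability $\zeta$,
replace its edge indicator in $G'$ by a fresh Bernoulli$(d'/N)$ variable. Apply
the weak recovery algorithm to the resulting graph on $T$.

This graph is within $o(1)$ in total variation of the sparse model with
parameters $((1-\zeta)d',(1-\zeta)\lambda)$, which is above the threshold. Let
$E_{kl}$ be the event that $||S\cap V_k|-|S\cap V_l||\ge\kappa N$. If $\kappa$
is small, one of these events occurs with probability $1-o(1)$. By symmetry of
the labels, $\Prob(E_{kl})\ge1/r^2$ for each pair when $N$ is large.

We claim that for every $\delta'>0$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{hit}
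\Prob(\mathcal B)\ge\delta'\quad\Longrightarrow\quad
\Prob(\mathcal B\cap E_{kl})\ge c
\end{equation}
for all events $\mathcal B$ determined by $(\sigma,G')$.

Fix a large constant $C$. With probability at least $\delta'/4$, the labelling
$\sigma$ satisfies $\Prob(\mathcal B\mid\sigma)\ge\delta'/2$ and has all group
sizes within $C\sqrt N$ of their means. Fix such a $\sigma$.

The probability $\Prob(E_{kl}\mid\sigma,T)$ depends only on the vector of
group sizes in $T$. Let $\mathcal V$ be the set of size vectors that lie within
$C\sqrt N$ of their mean and for which this probability is at least
$1/(2r^2)$. Under the unconditional, multinomial, law of the size vector,
$\mathcal V$ has probability at least $1/(4r^2)$. Given $\sigma$, the size
vector is hypergeometric. By Stirling's formula, both laws give each point of
$\mathcal V$ a mass of exact order $N^{-(r-1)/2}$. Hence the size vector lies
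in $\mathcal V$ with conditional probability bounded below by a positive
constant.

Now fix such a pair $(\sigma,T)$. The edge indicators are independent, and
each perturbed indicator equals $1$ with probability at most $rd'/N$. So the
transition kernel from an original indicator to the perturbed one dominates
$\zeta/r$ times the marginal law of the latter. The perturbation can therefore
be realized in two stages. The first acts independently on the pairs and
produces a configuration $\omega$ that already has the final product law. The
second resamples each coordinate of $\omega$ with probability $\zeta'=\zeta/r$
and produces $\omega'$.

Let $f(\omega)$ and $g(\omega')$ be the conditional probabilities of
$\mathcal B$ and of $E_{kl}$. Their means are at least $\delta'/2$ and
$1/(2r^2)$. Reverse hypercontractivity gives
\[
\Prob(\mathcal B\cap E_{kl}\mid\sigma,T)=\E f(\omega)g(\omega')
\ge\big(\delta'/(4r^2)\big)^{1/q}.
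\]
This proves \eqref{hit}.

Apply \eqref{hit} with $\delta'=\delta/r^2$ to the event
$\mathcal B=\{\Prob(E_{kl}\mid\sigma,G')<c\}$. For this event
$\Prob(\mathcal B\cap E_{kl})<c$, so $\Prob(\mathcal B)<\delta/r^2$. Thus,
outside an event of probability $\delta/2$, each pair of groups is separated by
a run with conditional probability at least $c$. It suffices to perform $n_0$
conditionally independent runs, where $r^2(1-c)^{n_0}\le\delta/2$.\qed

\end{document}
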